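# The Sample Threshold for Global Identifiability of ℓ₁-based Dictionary Learning via Matrix Volume Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples are needed to identify a complete dictionary with $k$ atoms by minimizing its volume under $\ell_1$ constraints on the rows of the coefficient matrix. For Bernoulli-Gaussian coefficients of density $p$, Hu and Huang stated that order $k\log k/(p(1-p))$ samples suffice. We prove that the sample complexity at failure probability $\delta$ has order
$$\frac{k+\log(1/\delta)}{(1-p)^2}+\frac{\log(k/\delta)}{p}$$
for all $k\ge2$ and all $p$. This improves their bound by a factor as large as order $k$, and corrects it when $p$ is close to one. We then determine the exact threshold for every fixed $p$ above an absolute constant $p_0<1$. The groundtruth becomes the essentially unique *global* minimizer precisely at the Donoho–Tanner curve, below which it is not even a local minimizer. The sufficiently scattered condition provably fails near this curve, so the proof rests on a new deterministic condition. For every other fixed $p$, we locate the threshold within a factor of four, and this factor tends to one as $p\to0$.

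## 1 Introduction

Dictionary learning seeks a factorization $X=AS$ of a data matrix with $n$ columns in which the coefficient matrix $S$ is sparse. We consider the complete case, where the dictionary $A\in\mathbb R^{k\times k}$ is nonsingular. Hu and Huang [2023] proposed the formulation
$$\underset{A,S}{\text{minimize}}\ \ |\det A|\qquad\text{subject to}\quad X=AS,\quad \|S_{j,:}\|_1\le1,\ j=1,\dots,k. \tag{1}$$
Its success does not depend on the coherence or conditioning of the dictionary. We ask exactly how much data it needs.

### 1.1 Model identifiability

**Definition 1.1 (Identifiability).** A model $X=A^\natural S^\natural$ with $A^\natural$ nonsingular is *identifiable* if every global solution of (1) equals $(A^\natural,S^\natural)$ up to permutation and scaling of the atoms.

For the usual $\ell_1$ formulation with unit-norm atoms, Gribonval and Schnass [2010], Wu and Yu [2017] and Wang et al. [2020] studied when the groundtruth is a local minimum. Their sample bounds are typically of order $k\log k$, and they restrict the dictionary. Spielman et al. [2012] proved uniqueness of the sparsest factorization from order $k\log k$ samples when the coefficients are sparse enough. Replica calculations for other criteria predict that order $k$ samples suffice [Sakata and Kabashima, 2013].

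Hu and Huang [2023] proved that (1) is globally identifiable when $S^\natural$ is *sufficiently scattered*. Under the Bernoulli-Gaussian model they stated the failure bound
$$4\exp\big(k\log k-np(1-p)\big). \tag{2}$$
Sun and Huang [2024, 2025] continued this approach for complete and overcomplete dictionaries. Poe et al. [2026] extended it to blind system identification and observed sharp transitions numerically. We know of no earlier result that gives the optimal sample order for (1) or the location of its transition.

### 1.2 This paper

Our contributions are as follows.

1. We give a deterministic condition for global identifiability that can hold when sufficient scattering fails (Theorem 3.2).
2. We determine the sample complexity of (1) up to absolute constants, simultaneously in $k$, $p$ and $\delta$ (Theorem 3.4).
3. We find the exact critical ratio $n/k$ for all fixed $p\in[p_0,1)$, and bound it within a factor of four for all fixed $p$ (Theorem 3.5).

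The critical ratio is the known threshold for the convex problem of $\ell_1$ decoding [Donoho and Tanner, 2009], whose universality was established by Bayati et al. [2015] and Oymak and Tropp [2018]. That problem governs perturbations of a single row of $S^\natural$. The new point is that no simultaneous change of all rows, however large, does better.

## 2 Problem Formulation

Write $S=S^\natural$, with columns $s_i$. Put $q=1-p$ and $\mu=\sqrt{2/\pi}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $c,C$ denote positive absolute constants. Define
$$N(w)=\frac{\|S^\top w\|_1}{np\mu},\qquad d_j=N(e_j),\qquad D=\operatorname{diag}(d_1,\dots,d_k).$$
The normalization of $N$ plays no role in the deterministic statements.

If $\operatorname{rank}S<k$, a singular dictionary is feasible and identifiability fails. Otherwise every feasible pair has the form $(A^\natural W^{-1},WS)$. After optimizing the scale of each row $w_j^\top$ of $W$, problem (1) becomes the minimization of
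$$\mathcal F(W)=\sum_{j=1}^k\log N(w_j)-\log|\det W|.$$
The model is identifiable exactly when the minimizers are the scaled permutation matrices.

In terms of support functions, the sufficiently scattered condition reads
$$N(w)>\|Dw\|\quad\text{whenever $w$ has at least two nonzero entries.} \tag{3}$$
It implies identifiability by Hadamard's inequality applied to $WD$ [Hu and Huang, 2023].

Let $T_j$ be the support of row $j$ of $S$. For $v$ with $v_j=0$, set
$$f_j(v)=\sum_{i\in T_j}\operatorname{sgn}(S_{ji})\,v^\top s_i+\sum_{i\notin T_j}|v^\top s_i|.$$
Convexity gives
$$N(ae_j+v)\ge ad_j+\frac{f_j(v)}{np\mu}\qquad(a\ge0), \tag{4}$$
with equality for $a=1$ and small $v$. The matrix $I+te_jv^\top$ has determinant one. Hence, *if $f_j(v)<0$ for some $j$ and $v$, the groundtruth is not a local minimizer*.

## 3 Global identifiability

### 3.1 Deterministic characterization

Condition (3) forbids any single direction from beating the coordinate axes. The determinant requires less, because it rewards only nearly orthogonal families of directions. A quadratic form has the same sum over every orthonormal basis, so we should be able to discount the quadratic part of $N$.

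For a unit vector $w$, let $\rho(w)$ be its distance to $\{\pm e_1,\dots,\pm e_k\}$, and put
$$c_j(w)=\log\big(N(w)/d_j\big).$$
Call $(j,w)$ *admissible* if $\|w-e_j\|\le1/4$ or $\rho(w)>1/4$. For a square matrix $\Gamma$, write $\Gamma_j$ for its $j$th row.

**Assumption 3.1 (Scattered up to a quadratic form).** The matrix $S$ satisfies this condition with parameters $(C_0,q,\omega)$ if $0.9\le N\le1.1$ on the unit sphere and there are $k\times k$ matrices $M=M^\top$ and $\Gamma$ with the following properties.

1. $\|M\|,\|\Gamma\|\le C_0$, and $\|M_{JJ}\|,\|\Gamma_{JJ}\|\le\omega$ whenever $|J|\le\sqrt q\,k$. Also $\|\Gamma_j\|\le1+\omega$ and $\|(\Gamma-\Gamma^\top)_j\|\le1$ for every $j$.
2. For every admissible $(j,w)$, with $b=\|w-e_j\|$,
$$c_j(w)\ge q\big(10^{-4}b+w^\top Mw-M_{jj}\big), \tag{5}$$
$$c_j(w)\ge q\big((1-\omega)b+\langle\Gamma_j,w-e_j\rangle\big)\quad\text{if }b\le q^{1/4}, \tag{6}$$
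$$c_j(w)\ge-C_0qb^2. \tag{7}$$

**Theorem 3.2.** *For every $C_0$ there is $\omega_0>0$ such that Assumption 3.1 with $0<q,\omega\le\omega_0$ implies identifiability for every nonsingular $A^\natural$.*

The proof is in Appendix A. Summing (5) shows that most rows of a minimizer are close to coordinate vectors. By (6), such a row has small cost only if it moves in the direction $-\Gamma_j$. Since $\Gamma$ is far from antisymmetric, these moves cannot form a rotation. The resulting loss of volume exceeds the gain that (7) permits.

### 3.2 Probabilistic characterization

**Assumption 3.3 (Bernoulli-Gaussian model).** We write $S\sim\mathcal{BG}(p)$ if $S=\Omega\circ G$ entrywise, where the entries of $\Omega$ are Bernoulli$(p)$, those of $G$ are standard normal, and all are independent.

**Theorem 3.4 (Optimal order).** *There are absolute constants $c,C,\delta_0>0$ with the following property. Let $k\ge2$, $0<p<1$, $0<\delta\le\delta_0$, $S\sim\mathcal{BG}(p)$, and*
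$$n_0=\frac{k+\log(1/\delta)}{(1-p)^2}+\frac{\log(k/\delta)}p.$$
*If $n\ge Cn_0$, then with probability at least $1-\delta$ condition (3) holds and the model is identifiable. If $n\le cn_0$, identifiability fails with probability greater than $\delta$.*

For the sharp result, let $g$ be standard normal and define
$$R(\tau)=q-q\,\mathbb E(|g|-\tau)_+^2-p\tau^2,$$
$$\frac1{\alpha_*(p)}=\max_{\tau\ge0}R(\tau),\qquad \frac1{\bar\alpha(p)}=\max_{\tau\ge0}\big\{R(\tau)-2\tau\mu(\sqrt p-p)\big\}.$$

**Theorem 3.5 (Exact threshold).** *There is an absolute constant $p_0<1$ with the following property. Fix $p\in(0,1)$, let $S\sim\mathcal{BG}(p)$, and let $k\to\infty$ with $n/k\to\alpha\in(0,\infty)$. Each statement below holds with probability tending to one.*

1. *If $\alpha<\alpha_*(p)$, the groundtruth is not a local minimizer of (1), and the model is not identifiable.*
2. *If $\alpha>\bar\alpha(p)$, condition (3) holds and the model is identifiable.*
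3. *If $p\ge p_0$ and $\alpha>\alpha_*(p)$, the model is identifiable.*
4. *If $p\ge p_0$ and $\alpha_*(p)<\alpha<2\alpha_*(p)$, condition (3) fails.*

*Moreover $\bar\alpha\le4\alpha_*$, both quantities tend to $1$ as $p\to0$, and*
$$\frac{\pi p}{2q^2}+\frac1q\le\alpha_*(p)\le\frac{\pi}{2q^2}. \tag{8}$$

The proofs are in Appendices B–D. We make three observations.

1. For constant $p$ and $\delta$, the sample complexity has order $k$. For $p=1/k$ it has order $k\log k$, whereas (2) asks for $k^2\log k$.
2. The bound (2) cannot hold as stated. Take $k=2$ and $n=\lfloor c/q^2\rfloor$, and let $q\to0$. The failure probability exceeds $\delta_0$ by Theorem 3.4, while (2) tends to zero. The deterministic theorem of Hu and Huang is unaffected.
3. Parts 1 and 3 identify the threshold exactly for $p\ge p_0$. Part 4 shows that no analysis of sufficient scattering could reach it.

## 4 Conclusion

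We determined the order of the sample complexity of volume-based dictionary learning at every density, and its exact threshold on an interval of densities. We have not computed $p_0$, and for $p<p_0$ the threshold is only confined to $[\alpha_*,\bar\alpha]$. Our results concern global minimizers and do not show that an efficient algorithm finds them.

## A Proof of Theorem 3.2

In this appendix, constants may depend on $C_0$. By compactness, $\mathcal F$ has a minimizer with unit rows. Let $W$ be any such minimizer.

No two rows lie, up to sign, within $1/4$ of the same $e_j$. Otherwise, replacing one by their difference would preserve $|\det W|$ and reduce its $N$-value from at least $0.9$ to at most $0.55$. After permuting rows and changing signs, every $(j,w_j)$ is therefore admissible. Put $E=W-I$, $b_j=\|E_j\|$ and $c_j=c_j(w_j)$. We show that $E=0$.

Let $U$ be the orthogonal polar factor of $W$, let $\sigma_i$ be the singular values of $W$, and put $\Delta=\|W-U\|_F$. Since $\sum\sigma_i^2=k$,
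$$-2\log|\det W|=\sum_i(\sigma_i^2-1-2\log\sigma_i)\ge\sum_i(\sigma_i-1)^2=\Delta^2.$$
Thus $\mathcal F(W)\le\mathcal F(I)$ gives
$$\sum_jc_j+\Delta^2/2\le0. \tag{9}$$

**Step 1: few rows move far.** By Cauchy–Schwarz,
$$|\operatorname{tr}M(W^\top W-I)|\le C_0\sum_i|\sigma_i^2-1|\le2C_0\sqrt k\,\Delta.$$
Summing (5) and using (9), we obtain
$$10^{-4}q\sum_jb_j\le2C_0q\sqrt k\,\Delta-\Delta^2/2\le2C_0^2q^2k.$$
So $J=\{j:b_j>q^{1/4}\}$ has size at most $Cq^{3/4}k\le\sqrt q\,k/2$. Let $K$ be its complement.

Put $\theta=10^{-5}$. Call $j$ *soft* if $c_j<\theta qb_j$, and *stiff* otherwise. Define
$$B_0^2=\sum_{j\in K\text{ stiff}}b_j^2,\qquad B_1^2=\sum_{j\in K\text{ soft}}b_j^2,\qquad B_2^2=\sum_{j\in J\text{ soft}}b_j^2.$$

**Step 2: soft rows in $J$.** For $j\in J$, splitting coordinates into $J$ and $K$ gives
$$|w_j^\top Mw_j-M_{jj}|=|(w_j-e_j)^\top M(w_j+e_j)|\le2\omega b_j+4C_0\|(w_j)_K\|.$$
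If $j$ is soft, (5) forces $b_j\le C\|(w_j)_K\|$. Orthogonality of $U$ gives $\|U_{JK}\|_F=\|U_{KJ}\|_F$. Hence
$$B_2\le C\|W_{JK}\|_F\le C(\|W_{KJ}\|_F+2\Delta)\le C(B_0+B_1+\Delta). \tag{10}$$

**Step 3: soft rows in $K$.** For such a row, (6) gives $\langle\Gamma_j,E_j\rangle\le-(1-\omega-\theta)b_j$. Therefore
$$\|E_j+b_j\Gamma_j\|^2\le(2\theta+4\omega+\omega^2)b_j^2\le3\theta b_j^2.$$
Define $P_{jl}=-b_j\Gamma_{jl}$ for soft $j\in K$ and $l\in K$, and $P_{jl}=0$ otherwise. If $J\ne\emptyset$, the submatrix bound on $J\cup\{j\}$ gives $\|(\Gamma_j)_J\|\le\omega$. Thus $\|E_j-P_j\|\le b_j/100$ for soft $j\in K$, and
$$0.99B_1\le\|P\|_F\le1.01B_1,\qquad\|P\|\le C_0q^{1/4}.$$
The inequalities $\Gamma_{jl}\Gamma_{lj}\ge-(\Gamma_{jl}-\Gamma_{lj})^2/4$ and $b_jb_l\le(b_j^2+b_l^2)/2$ yield
$$\langle P,P^\top\rangle\ge-\tfrac14\sum_{j\in K\text{ soft}}b_j^2\|(\Gamma-\Gamma^\top)_j\|^2\ge-B_1^2/4.$$

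Let $V=U-I$. Then $\|V_{KK}-P_{KK}\|_F\le B_1/100+B_0+\Delta$, so
$$\langle P,V+V^\top\rangle\ge0.7B_1^2-2.1B_1(B_0+\Delta).$$
On the other hand, $V+V^\top=-VV^\top$, and $P$ is supported on $K\times K$. This gives
$$\langle P,V+V^\top\rangle\le\|P\|\,\|V_{K,:}\|_F^2\le C_0q^{1/4}(B_1+B_0+\Delta)^2.$$
For small $q$, these two bounds force $B_1\le10(B_0+\Delta)$.

**Step 4: conclusion.** By (10) and Step 3,
$$B_1^2+B_2^2\le C(\Delta^2+B_0^2)\le C\Big(\Delta^2+q^{1/4}\sum_{\text{stiff}}b_j\Big).$$
Apply (7) to the soft rows in (9). We get
$$0\ge\big(\tfrac12-Cq\big)\Delta^2+q\big(\theta-Cq^{1/4}\big)\sum_{\text{stiff}}b_j.$$
For small $q$, it follows that $\Delta=0$ and that every stiff $b_j$ is zero. Then $B_1=B_2=0$ as well, and $W=I$. ∎

## B Proof of Theorem 3.4

We use the Bernstein and Hoeffding inequalities, symmetrization, contraction and Gaussian concentration in their standard forms [Boucheron et al., 2013]. We also use the following bound [Vershynin, 2018]. A $k\times l$ matrix with independent centered entries of bounded subgaussian norm has operator norm at most $C(\sqrt k+\sqrt l+u)$ with probability at least $1-2e^{-u^2}$.

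Put $m(w)=\mathbb EN(w)=p^{-1}\mathbb E\big(\sum_l\Omega_{l1}w_l^2\big)^{1/2}$ and $Z=N-m$.

**Lemma B.1 (The mean).** *For $v\neq0$,*
$$\|v\|\le\frac{\|v\|^2}{\sqrt{p\|v\|^2+q\|v\|_\infty^2}}\le m(v)\le\frac{\|v\|}{\sqrt p}. \tag{11}$$
*If $w$ is a unit vector, $v$ is its restriction to any set of coordinates, and $\beta=\|v\|$, then*
$$m(w)\ge1+q\Big(\beta-\frac{\beta^2}2\big(1+\|v\|_\infty^2+q\big)\Big), \tag{12}$$
$$m(w)\ge1+q\rho(w)/6. \tag{13}$$

*Proof.* Let $V=\sum_l\Omega_{l1}v_l^2$. The bounds (11) follow from Jensen's inequality and from Hölder's inequality in the form $\mathbb E\sqrt V\ge(\mathbb EV)^{3/2}(\mathbb EV^2)^{-1/2}$.

The remaining coordinates of $w$ contribute a variable in $[0,1-\beta^2]$ with mean $p(1-\beta^2)$. A concave function lies above its chord, so
$$m(w)\ge\mathbb E\sqrt{1-(\beta^2-V)}+q\,m(v).$$
The variable $\beta^2-V$ has mean $q\beta^2$ and second moment at most $q\beta^2(\|v\|_\infty^2+q)$. Now $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$ gives (12).

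Finally, let $v$ omit only a largest coordinate of $w$. Then (12) gives $m(w)\ge1+q(\beta-3\beta^2/2)$, while (11) gives $m(w)\ge1+q\beta^2/2$. Average these with weights $1/4$ and $3/4$, and use $\rho(w)\le\sqrt2\beta$. ∎

The next lemma controls subgradients through sign patterns, an approach used by Bai et al. [2019] and Ruan [2024]. Define
$$\zeta(w)=\frac1{np\mu}\sum_i\Big(\operatorname{sgn}(w^\top s_i)s_i-\mathbb E\operatorname{sgn}(w^\top s_i)s_i\Big).$$
Integrating subgradients along a segment gives
$$Z(w)-Z(w')=\int_0^1\big\langle\zeta(w'+x(w-w')),\,w-w'\big\rangle\,dx. \tag{14}$$

**Lemma B.2 (The fluctuation).** *Let $1/4\le p\le1$, $k\le t\le n$ and $\epsilon=\sqrt{t/n}$. Fix $j$ and $\eta\in(0,1)$. Each of the following holds with probability at least $1-e^{-t}$:*
$$\sup_w\|\zeta(w)\|\le C\epsilon,\qquad\sup_{\|w-e_j\|\le\eta}\|\zeta(w)-\zeta(e_j)\|\le C\epsilon\,(q+\sqrt\eta+\epsilon)^{1/5}.$$
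*On the first event, $Z$ is $C\epsilon$-Lipschitz.*

*Proof.* Both quantities have the form $\Xi=\sup_{w\in\mathcal W}\|\zeta(w)-\zeta(w_0)\|$, with $w_0=0$ or $w_0=e_j$. Set
$$\Lambda=\sup_{x\ge\epsilon^2}\ \max_{|I|\le xn}\frac{\|S_{:,I}\|}{x^{1/4}\sqrt n}.$$
For $x\le1$, there are at most $(e/x)^{xn}$ sets $I$. The operator norm bound and a union over dyadic $x$ give $\Pr[\Lambda>Cu]\le Ce^{-u^2t}$ for $u\ge1$. Hence $\|\Lambda\|_{L^{4t}}\le C$.

Symmetrize with independent signs $\xi_i$, and condition on $S$. Let $a(w)=(\operatorname{sgn}w^\top s_i)_i$. Let $x_0$ be the larger of $\epsilon^2$ and the maximal fraction of coordinates in which $a(w)$ differs from $a(w_0)$ over $\mathcal W$.

A set system of VC dimension $k$ has Hamming nets of radius $xn$ and size at most $(C/x)^{Ck}$ [Haussler, 1995]. The patterns $a(w)$ are determined by pairs of halfspaces, so they have such nets too. Chain at the radii $x_ln$, where $x_l=2^{-l}x_0$, starting from $a(w_0)$ and stopping at the last $x_l\ge\epsilon^2$.

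A link $a-a'$ at level $l$ is supported on at most $3x_ln$ coordinates. So $\sum_i\xi_i(a_i-a_i')s_i$ has subgaussian norm at most $C\Lambda\sqrt n\,x_l^{1/4}$ in each unit direction. Take a union over the links and a $1/2$-net of the sphere. The maximal norm at level $l$ then has conditional $L^t$ norm at most
$$C\Lambda\sqrt{nt}\;x_l^{1/4}\sqrt{\log(e/x_l)}\le C\Lambda\sqrt{nt}\;x_l^{1/5}.$$
The final residual is supported on at most $2t$ coordinates, and contributes at most $C\Lambda\sqrt{nt\epsilon}$ deterministically. Summing gives $\|\Xi\|_{L^t}\le C\epsilon\|\Lambda x_0^{1/5}\|_{L^t}$.

For the first claim, use $x_0\le1$. For the second, a sign can change only if $|S_{ji}|\le\sqrt\eta$ or $|(w-e_j)^\top s_i|>\sqrt\eta$. Thus
$$x_0\le\epsilon^2+n^{-1}\#\{i:|S_{ji}|\le\sqrt\eta\}+\eta\Lambda^2,$$
and $\|x_0\|_{L^{2t}}\le C(q+\sqrt\eta+\epsilon)$. Hölder's and Markov's inequalities finish the proof. ∎

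For small $p$ we measure errors relative to $m$. This extends the contraction argument that Adamczak [2016] used on the $\ell_1$ ball.

**Lemma B.3 (Sparse coefficients).** *Let $p\le1/4$, $t=\log(k/\delta)$ and $\epsilon^2=k/n+t/(np)\le c$. With probability at least $1-\delta$, for all $j$ and all $v$ with $v_j=0$,*
$$|d_j-1|\le C\epsilon,\qquad f_j(v)\ge(q-C\epsilon)\,np\mu\,m(v).$$

*Proof.* Normalize $m(v)=1$. Write $v=v'+v''$, where $v'$ holds the $\lfloor1/p\rfloor$ largest coordinates, or all of them if there are fewer. The events that exactly one of these coordinates is selected give
$$1\ge m(v')\ge q^{1/p-1}\|v'\|_1\ge\|v'\|_1/e.$$
Hence $\|v''\|_\infty\le2ep$. Since $m(v'')\le1$, (11) gives $\|v''\|\le3\sqrt p$. Consequently
$$|\langle v,y\rangle|\le3\big(\|y\|_\infty+\sqrt p\,\|y\|\big)\quad\text{for all }y. \tag{15}$$

Fix $j$. By adjusting constants, each event below fails with probability at most $\delta/(5k)$. Bernstein's inequality gives $|d_j-1|\le C\epsilon$ and $|T_j|\le2np$.

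Let $\gamma$ be $\sum_i\operatorname{sgn}(S_{ji})s_i$ with coordinate $j$ set to zero. Given $\Omega$ and row $j$, its entries are independent centered Gaussians of variance at most $|T_j|$. Therefore $\|\gamma\|_\infty\le C\sqrt{npt}$ and $\|\gamma\|\le C\sqrt{np(k+t)}$. By (15), the first sum in $f_j(v)$ is at least $-C\epsilon np$.

The second sum is at least $\sum_iY_i(v)$, where
$$Y_i(v)=\mathbf 1\{S_{ji}=0\}\min(|v^\top s_i|,1/\epsilon).$$
Since $\mathbb E(v^\top s_i)^2\le p$, we have $\mathbb EY_i^2\le p$ and $\mathbb EY_i\ge qp\mu-\epsilon p$. Let $\Xi=\sup_v|\sum_i(Y_i-\mathbb EY_i)|$. Symmetrization, contraction, (15) and Bernstein's inequality give
$$\mathbb E\Xi\le C\,\mathbb E\big(\|S\xi\|_\infty+\sqrt p\|S\xi\|\big)\le C\big(\sqrt{np\log k}+\log k+p\sqrt{nk}\big)\le C\epsilon np.$$
Talagrand's inequality for functions bounded by $1/\epsilon$ with variance at most $p$ [Boucheron et al., 2013] gives, with the required probability,
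$$\Xi\le C\big(\mathbb E\Xi+\sqrt{npt}+t/\epsilon\big)\le C\epsilon np.$$
A union bound over $j$ completes the proof. ∎

*Proof of Theorem 3.4, sufficiency.* Let $w$ be a unit vector off the coordinate axes. We may assume $a=w_j=\|w\|_\infty$.

If $p\ge1/4$, apply Lemma B.2 with $t=k+\log(1/\delta)$. Then $|d_l-1|\le C\epsilon$ for all $l$, and (13) gives
$$N(w)\ge d_j+(q/6-C\epsilon)\rho(w),\qquad\|Dw\|\le d_j+\|(D-d_jI)w\|\le d_j+C\epsilon\rho(w).$$
For $n\ge Cn_0$ the ratio $\epsilon/q$ is small, so (3) holds.

If $p<1/4$, write $w=ae_j+v$ and $b=\|v\|>0$. By (4), (11) and Lemma B.3,
$$N(w)-ad_j\ge0.7\,m(v)\ge\frac{1.4\,b^2}{\sqrt{4a^2+b^2}}.$$
In comparison,
$$\|Dw\|-ad_j=\frac{\|Dv\|^2}{\|Dw\|+ad_j}\le\frac{(1+C\epsilon)b^2}{\sqrt{a^2+b^2}+a}\le\frac{(1+C\epsilon)b^2}{\sqrt{4a^2+b^2}}.$$
Again (3) holds. ∎

*Proof of Theorem 3.4, necessity.* Suppose first that $p\le1/2$. Then $n\le cn_0$ implies $n<k$ or $np\le7c\log(k/\delta)$. In the first case $S$ is rank deficient. In the second, $q^n\ge e^{-2np}\ge2\delta/k$, so $S$ has a zero row with probability at least $1-e^{-2\delta}>\delta$.

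Now let $p>1/2$, so that $nq^2\le4c\max\{k,\log(1/\delta)\}$. Take $\gamma$ as in Lemma B.3, with $j=1$. Then
$$f_1(-\gamma)=-\|\gamma\|^2+\sum_{i\notin T_1}|\gamma^\top s_i|.$$
Given row 1 and the columns in $T_1$, the last sum has mean at most $|T_1^c|\,\|\gamma\|$. By Markov's inequality, identifiability fails with probability at least $\frac12\Pr[\|\gamma\|>2|T_1^c|]$.

Given $\Omega$, the entries of $\gamma$ are independent centered Gaussians. Their total variance $V$ satisfies $V\le(k-1)n$ and $\mathbb EV\ge(k-1)n/4$. Hence, with probability at least $1/7-1/14$, both $V\ge(k-1)n/8$ and $|T_1^c|\le14nq$. Condition on such an $\Omega$.

If $nq^2\le4ck$, the Paley–Zygmund inequality gives $\|\gamma\|^2\ge V/2>(28nq)^2$ with probability at least $1/12$. Otherwise $nq^2\le4c\log(1/\delta)$. Some entry of $\gamma$ has variance at least $n/8$, so for small $c$,
$$\Pr[\|\gamma\|>28nq\mid\Omega]\ge\Pr[|g|>80q\sqrt n]\ge c'\sqrt\delta.$$
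In both cases the failure probability exceeds $\delta$ if $\delta_0$ is small. ∎

## C Proof of Theorem 3.5, parts 1 and 2

From now on, "w.h.p." means with probability tending to one. For fixed $p$, Bernstein's inequality gives $\max_j|d_j-1|=o(1)$ w.h.p. When $k\le n$, we also have $\|S\|,\|\Omega-p\mathbf 1\mathbf 1^\top\|\le C\sqrt n$ w.h.p.

We first check the stated properties of the thresholds. Pointwise maximization shows that
$$R(\tau)=\max_{|u(\cdot)|\le1}\big\{2\tau q\,\mathbb E[u(g)g]-\tau^2\big(p+q\,\mathbb Eu(g)^2\big)\big\}.$$
Here $x=|\mathbb E[u(g)g]|$ satisfies $x\le\mu$ and $\mathbb Eu(g)^2\ge x^2$. Hence $R\le q^2\mu^2/(p+q\mu^2)$. The choice $u=\operatorname{sgn}$ gives $R(\tau)\ge2\tau q\mu-\tau^2$. These two bounds prove (8) and $\bar\alpha\le\mu^{-2}(1-\sqrt p)^{-2}$. Since $p+q\mu^2\ge(1+p)/2\ge(1+\sqrt p)^2/4$, we get $\bar\alpha\le4\alpha_*$. The limits at $p=0$ follow from $R\le1$ by letting $p\to0$ and then $\tau\to\infty$.

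**Theorem C.1 (Gordon [1988]).** *Let $G\in\mathbb R^{k\times n}$, $g\in\mathbb R^n$, $h\in\mathbb R^k$ and $z\in\mathbb R$ have independent standard normal entries. Let $a$ and $u\in\mathbb R^n$ range over compact sets, and let $v=v(a)\in\mathbb R^k$ and $\chi=\chi(a,u)$ be continuous. For every $t$,*
$$\Pr\Big[\min_a\max_u\big(v^\top Gu+z\|v\|\|u\|+\chi\big)\le t\Big]\le\Pr\Big[\min_a\max_u\big(\|v\|g^\top u+\|u\|h^\top v+\chi\big)\le t\Big].$$

We transfer this inequality to $S$ by the interpolation method of Chatterjee [2005]; see also Peccati and Turchi [2023].

**Lemma C.2 (Removing the mask).** *Let $k\le n$, and fix a 0/1 matrix $\Omega$ with $\|\Omega-p\mathbf 1\mathbf 1^\top\|\le C\sqrt n$. Let $0<\kappa<1$ and $y\in\mathbb R^n$. Let $\mathcal V\subseteq\{\|v\|\le1,\ \|v\|_\infty\le\kappa\}$ and $\mathcal U\subseteq[-1,1]^n$ be compact. Replacing $\Omega\circ G$ by $\sqrt p\,G$ changes*
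$$\mathbb E\min_{v\in\mathcal V}\max_{u\in\mathcal U}\big(v^\top(\Omega\circ G)u+y^\top u\big)$$
*by at most $Cn\sqrt\kappa\log(3/\kappa)$.*

*Proof.* Partition $\mathcal V$ and $\mathcal U$ into at most $(C/\kappa)^n$ cells each, of diameters $\sqrt\kappa$ and $\sqrt{\kappa n}$ respectively. Evaluate the bilinear term at representatives, and replace $y^\top u$ by its supremum on each cell. This changes either expectation by at most $Cn\sqrt\kappa$.

The two resulting Gaussian arrays have equal means. Their covariances differ by
$$\big|(v\circ v')^\top(\Omega-p\mathbf 1\mathbf 1^\top)(u\circ u')\big|\le C\kappa n.$$
The function $x\mapsto-\theta^{-1}\log\sum_v(\sum_ue^{\theta x_{vu}})^{-1}$ is within $Cn\log(3/\kappa)/\theta$ of the min-max. The absolute values of its Hessian entries sum to at most $4\theta$. Gaussian interpolation therefore changes its expectation by at most $C\theta\kappa n$. Take $\theta=\kappa^{-1/2}$. ∎

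**Lemma C.3.** *Suppose $\Phi=(R(\tau)-1/\alpha)/(2\tau)>0$ for some $\tau>0$. There are $\epsilon_0,C_1>0$, depending only on $p,\alpha,\tau$, such that for each fixed $\epsilon>0$ the following hold w.h.p. For all $j$, all $a\ge0$ and all $v$ with $v_j=0$,*
$$N(ae_j+v)\ge ad_j+\epsilon_0\|v\|. \tag{16}$$
*For every unit $w$ there is $0\le\beta\le\min\{1,\rho(w)\}$ with*
$$N(w)\ge\max\Big\{\sqrt{1-q\beta^2}+\frac{\beta\Phi}{\mu\sqrt p},\ \ m(w)-C_1\beta\Big\}-\epsilon. \tag{17}$$

*Proof.* Note that $\alpha>1$. Put $f_0(v)=\|S^\top v\|_1$ and $T_0=\emptyset$. For $0\le j\le k$ we have $f_j(v)=\max_{u\in\mathcal U_j}v^\top Su$, where $\mathcal U_j$ is the face of $[-1,1]^n$ on which $u_i=\operatorname{sgn}S_{ji}$ for $i\in T_j$.

As in Oymak and Tropp [2018], we treat large coordinates separately. Split a unit vector as $v=v'+v''$, where $v'$ is supported on $H=\{l:|v_l|>\kappa\}$. Then $|H|\le\kappa^{-2}$. Set
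$$\beta=\|v''\|,\qquad\lambda=\sqrt p\,\beta\tau,\qquad\psi_\lambda(y)=\max_{|u|\le1}(uy-\lambda u^2/2),\qquad Y=v'^\top s_1+\sqrt p\,\beta g_1.$$
We claim that, given $\epsilon'>0$, a small fixed $\kappa$ ensures that w.h.p., uniformly over unit $v$,
$$f_0(v)/n\ge\mathbb E\psi_\lambda(Y)-\frac{\sqrt p\,\beta}{2\tau\alpha}-\epsilon', \tag{18}$$
$$f_j(v)/n\ge q\,\mathbb E\psi_\lambda(Y)-\frac{p\lambda}2-\frac{\sqrt p\,\beta}{2\tau\alpha}-\epsilon'\qquad(j\ge1,\ v_j=0). \tag{19}$$

Round the entries of $v'$ toward zero to multiples of $\kappa^2$. Shrink $v''$ so that $\beta$ is rounded down to a multiple of $\kappa$. Both sides change by at most $C(p,\tau)\kappa$, and only polynomially many choices of $(j,H,v',\beta)$ remain.

Fix one choice. Condition on $\Omega$, assumed to satisfy the bound in Lemma C.2, and on the rows of $G$ indexed by $H\cup\{j\}$. Put $y=S^\top v'$. Minimize $f_j(v'+v'')$ over all $v''$ supported on the other rows with $\|v''\|=\beta$ and $\|v''\|_\infty\le\kappa$. This minimum is $\sqrt n$-Lipschitz in the remaining Gaussian entries. So it is within $\kappa n$ of its conditional mean, except with exponentially small probability.

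By Lemma C.2 and Theorem C.1, that mean is at least
$$\mathbb E_{g,h}\max_{u\in\mathcal U_j}\Big(u^\top(y+\sqrt p\,\beta g)-\sqrt p\,\beta\|u\|\|h\|\Big)-Cn\sqrt\kappa\log(3/\kappa)-\sqrt n.$$
Use $\|u\|\|h\|\le\tau\|u\|^2/2+\|h\|^2/(2\tau)$ and maximize coordinatewise. The expectation is at least
$$\sum_{i\notin T_j}\mathbb E_g\psi_\lambda(y_i+\sqrt p\,\beta g_i)+\sum_{i\in T_j}\big(\operatorname{sgn}(S_{ji})y_i-\lambda/2\big)-\frac{\sqrt p\,\beta k}{2\tau}.$$
Unconditionally, the contributions of the indices $i$ are i.i.d. and subgaussian. Hoeffding's inequality and a union bound prove (18) and (19).

Next note that $2\tau\psi_\tau(y)=y^2-(|y|-\tau)_+^2$. By scaling,
$$q\,\mathbb E\psi_\lambda(\sqrt p\,\beta g_1)-\frac{p\lambda}2-\frac{\sqrt p\,\beta}{2\tau\alpha}=\sqrt p\,\beta\Phi. \tag{20}$$
Also $\psi_\lambda(y)\ge|y|-\lambda/2$. By Jensen's inequality, the right side of (19) is therefore at least
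$$\max\big\{\sqrt p\,\beta\Phi,\ \ qp\mu\sqrt{1-\beta^2}-C(p,\tau)\beta\big\}-\epsilon'.$$
The maximum has a positive lower bound on $[0,1]$ that does not depend on $\kappa$. Choosing $\epsilon'$ small and applying (4) gives (16).

For (17), apply (18) with $v=w$. Given $\Omega$, the variable $Y$ is centered Gaussian with variance $V+p\beta^2$, where $V\in[0,1-\beta^2]$ has mean $p(1-\beta^2)$. The map $x\mapsto\psi_\lambda(\sqrt x)$ is concave, so the chord inequality gives
$$\mathbb E\psi_\lambda(Y)\ge p\big(\mu\sqrt{1-q\beta^2}-\lambda/2\big)+q\,\mathbb E\psi_\lambda(\sqrt p\,\beta g_1).$$
Together with (20), this gives the first bound in (17). The second follows from $\mathbb E\psi_\lambda(Y)\ge p\mu\,m(v')-\lambda/2$ and $m(v'')\le\beta/\sqrt p$.

Finally, $\|w\mp e_l\|\ge\beta$ for $l\in H$, and $\|w\mp e_l\|\ge1$ for $l\notin H$ when $\kappa\le1/2$. Thus $\beta\le\rho(w)$. ∎

*Proof of part 1.* If $n<k$, then $S$ is rank deficient. Taking $x\ne0$ with $x^\top S=0$, the dictionaries $A(I-txx^\top)$ have the same product with $S$ and smaller volume for small $t>0$. This applies equally after normalizing the rows of $S$. So assume $k\le n$.

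Condition on $\Omega$ and row 1, with $|T_1|/n\to p$. Let $\mathcal V=\{v:v_1=0,\ \|v\|\le1,\ \|v\|_\infty\le\kappa\}$. By Gaussian concentration, Lemma C.2, the minimax theorem and the symmetry of $G$, w.h.p.
$$\min_{\mathcal V}f_1\le-\sqrt p\;\mathbb E\min_{u\in\mathcal U_1}\max_{v\in\mathcal V}v^\top Gu+Cn\sqrt\kappa\log(3/\kappa)+o(n).$$
Apply Theorem C.1 with the roles of $u$ and $v$ exchanged. The expectation is at least
$$\mathbb E\min_u\max_v\big(\|u\|h^\top v+\|v\|g^\top u\big)-\sqrt n,$$
where we may set $h_1=0$. This min-max is nonnegative. W.h.p. $h/\|h\|\in\mathcal V$, and then it is at least $\min_u(\|u\|\|h\|+g^\top u)$.

If $g^\top u<0$, put $\tau=-g^\top u/\|u\|^2$. W.h.p. $\tau\le2/\sqrt p$ for all $u\in\mathcal U_1$, and
$$\frac{(g^\top u)^2}{\|u\|^2}=-2\tau g^\top u-\tau^2\|u\|^2\le\sum_{i\in T_1}\big(-2\tau\operatorname{sgn}(S_{1i})g_i-\tau^2\big)+\sum_{i\notin T_1}\big(g_i^2-(|g_i|-\tau)_+^2\big).$$
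The right side is $n(R(\tau)+o(1))$, uniformly for bounded $\tau$. The expectation is therefore at least $n\sqrt p\,(\alpha^{-1/2}-\alpha_*^{-1/2}-o(1))$. For small fixed $\kappa$, we conclude that $\min_{\mathcal V}f_1<0$ w.h.p. ∎

*Proof of part 2.* Since $\alpha>\bar\alpha$, we can choose $\tau$ with $\Phi>\mu(\sqrt p-p)$. For a unit vector $w=ae_j+v$ near $e_j$, we have $\|Dw\|\le ad_j+\|v\|^2$. So (16) gives (3) whenever $0<\rho(w)\le\epsilon_1$, for some fixed $\epsilon_1>0$.

Now let $\rho(w)>\epsilon_1$. By concavity, $\sqrt{1-q\beta^2}\ge1-\beta(1-\sqrt p)$. Then (13) and (17) give, for a fixed $c_1>0$,
$$N(w)\ge1+\max\{c_1\beta,\ q\epsilon_1/6-C_1\beta\}-\epsilon.$$
For small $\epsilon$, this exceeds $1$ by a fixed amount. Since $\|Dw\|=1+o(1)$ uniformly, (3) follows. ∎

## D Proof of Theorem 3.5, parts 3 and 4

Fix a small $q$ and $\alpha>\alpha_*$. Put $r=\sqrt{k/n}$. By (8), for large $k$,
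$$r\le q\mu/\sqrt p\le q. \tag{21}$$
In this appendix, $\omega$ denotes a quantity that depends only on $q$ and tends to zero with $q$. It may change from line to line. The constants $C$ remain absolute.

Let $Z_G(w)=\|G^\top w\|_1/(n\mu)-\|w\|$, which is $Z$ at $p=1$. By Lemma B.2 with $t=k$, w.h.p. both $Z$ and $Z_G$ are $Cq$-Lipschitz. With (11), this gives $|N-1|\le Cq$ on the unit sphere.

We verify Assumption 3.1 with
$$M=\frac1{2q}\Big(\frac{GG^\top}n-I\Big),\qquad\Gamma_j=\frac{\zeta(e_j)}q.$$

**Lemma D.1.** *W.h.p., item 1 of Assumption 3.1 holds with an absolute $C_0$. Also $\|\Gamma_j-2M_j\|\le5/8$ for all $j$, and $\max_j|M_{jj}|=o(1)$.*

*Proof.* For fixed unit $x,y$, each of $qx^\top My$ and $qx^\top\Gamma y$ is an average of $n$ independent centered variables of bounded subexponential norm. Its absolute value is at most $C\sqrt{t/n}$ with probability at least $1-2e^{-t}$, for $t\le n$. Using $1/4$-nets with $t=Ck$ bounds the two operator norms by $Cr/q\le C$. A further union over $J$, with $t=C\sqrt q\log(e/q)\,k$, bounds the submatrices by $\omega$. Taking $t=2\log k$ shows that all diagonal entries are $o(1)$.

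For $l\ne j$,
$$\Gamma_{jl}=\frac1{nq\mu}\sum_i\frac{\operatorname{sgn}(S_{ji})S_{li}}p,\qquad2M_{jl}=\frac1{nq\mu}\sum_i\mu G_{ji}G_{li}.$$
After multiplication by $nq^2\mu^2$, the variances of $\Gamma_{jl}$, $\Gamma_{jl}-\Gamma_{lj}$ and $\Gamma_{jl}-2M_{jl}$ are respectively
$$1,\qquad2(1-\mu^2),\qquad1-\mu^2+2q\mu^2.$$

Condition on row $j$ of $\Omega$ and $G$. Each of these three families is then i.i.d. and centered over $l\neq j$. Except with exponentially small probability, its conditional variance is within any fixed relative error of the value above, and its subgaussian norm is at most $C/(q\sqrt n)$. By Bernstein's inequality and (21), the squared row norms are at most the three displayed values divided by $p$, plus $o(1)$, uniformly in $j$. Since $2(1-\mu^2)<1$ and $1-\mu^2<(5/8)^2$, the lemma follows. ∎

The next lemma is the main estimate. It uses Gordon's inequality to control all one-dimensional projections of $G$, as in Montanari and Zhou [2022]. The constant $0.45$ comes from an exponential tilt in the spirit of Stojnic [2013].

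**Lemma D.2 (The non-quadratic part).** *For unit $w$, let $\beta$ be the norm of $w$ after deleting its $100$ largest coordinates in absolute value. Put $\nu(\beta)=\min\{5\beta/8,\ 0.45\}$. W.h.p., for all unit $w$,*
$$|Z(w)-Z_G(w)|\le\omega q,\qquad Z_G(w)-q\,w^\top Mw\ge-q\big(\nu(\beta)+\omega\big).$$

*Proof.* **Comparison of $Z$ and $Z_G$.** The quantity $\mu(pZ(w)-Z_G(w))$ is the centered average of $Y_i=|w^\top s_i|-|w^\top G_{:,i}|$. Given $\Omega$, the variable $w^\top(G_{:,i}-s_i)$ is centered Gaussian, with a variance that is at most $1$ and has mean $q$. Thus $\mathbb E|Y_i|^l\le q\,\mathbb E|g_1|^l$ for $l\ge2$. Bernstein's inequality on a $q$-net of the sphere bounds the average by
$$Cr\big(\sqrt{q\log(3/q)}+r\log(3/q)\big)\le\omega q.$$
The Lipschitz bounds extend this to the sphere, and $|Z-pZ|\le Cq^2$.

**Reduction of the second claim.** Define
$$\varphi(y)=|y|-\mu(y^2+1)/2,\qquad\varphi'(y)=\operatorname{sgn}y-\mu y,\qquad L(y)=\sum_i\varphi(y_i).$$
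For unit $w$ we have $Z_G(w)-qw^\top Mw=L(G^\top w)/(n\mu)$. By (21), a bound $L(G^\top w)\ge-x\sqrt{nk}$ with $x\ge0$ makes this at least $-qx/\sqrt p$. Direct calculation gives
$$\mathbb E\varphi(g_1)=0,\qquad\mathbb E\varphi(g_1)^2=1-3/\pi,\qquad\mathbb E\varphi'(g_1)^2=1-2/\pi<0.61^2.$$
Moreover, with $\varphi'$ applied entrywise,
$$L(y)\ge L(x)-\|\varphi'(x)\|\,\|y-x\|-\|y-x\|^2/2. \tag{22}$$

For a closed set $\mathcal Y\subseteq\mathbb R^n$ and $s\ge0$, Theorem C.1 gives
$$\Pr[G^\top v\in\mathcal Y\text{ for some unit }v]\;\Pr[z\le-s]\le\Pr[\operatorname{dist}(g,\mathcal Y)\le\|h\|-s]. \tag{23}$$
To see this, take $a=(v,y)$, let $u$ range over the unit sphere, put $\chi=-u^\top y$, and exhaust $\mathcal Y$ by compact sets.

**The bound $5\beta/8$.** Fix a set $H$ of $100$ coordinates, a vector $v'$ supported on $H$, and $\beta\ge0$ with $\|v'\|^2+\beta^2=1$. Condition on the rows in $H$. Apply (23) to the other rows, with $s=0$ and
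$$\mathcal Y=\big\{y:L(G^\top v'+\beta y)\le-(5\beta/8+3q)\sqrt{nk}\big\}.$$
Unconditionally, $x=G^\top v'+\beta g$ is a standard Gaussian vector. Except with probability exponentially small in $k$,
$$L(x)\ge-q\sqrt{nk},\qquad\|\varphi'(x)\|\le0.61\sqrt n,\qquad\|h\|\le1.02\sqrt k.$$
Since $0.61\cdot1.02<5/8$ and $k\le q\sqrt{nk}$, inequality (22) then rules out $\operatorname{dist}(g,\mathcal Y)\le\|h\|$.

Take a union over all $H$ and a $q$-net of pairs $(v',\beta)$. There are polynomially many choices. The function $Z_G(w)-qw^\top Mw$ is $Cq$-Lipschitz on the sphere, so passing from the net costs at most $Cq^2$.

**The bound $0.45$.** In (23), take $\mathcal Y=\{L\le-0.45\sqrt{nk}\}$ and $s=\frac{15}4\sqrt k$. For small $q$, except with probability $Ce^{-10k}$, we have $\|\varphi'(g)\|\le\frac58\sqrt n$ and $\|h\|\le6\sqrt k$. By (22), the event on the right of (23) then implies
$$-0.45\sqrt{nk}\ge L(g)-\tfrac58\sqrt n\,(\|h\|-s)-3k.$$
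Multiply by $6r$ and use $\sqrt k\|h\|\le2k+\|h\|^2/8$. This yields
$$-6rL(g)+\tfrac{15}{32}\|h\|^2\ge(9.2625-18r)k.$$
The two terms on the left are independent, and
$$\mathbb Ee^{-6rL(g)}=\exp\big(k(18(1-3/\pi)+O(r))\big),\qquad\mathbb Ee^{15\|h\|^2/32}=4^k.$$
Now $18(1-3/\pi)<0.812$ and $\log4<1.387$. By Markov's inequality, the right side of (23) is at most $Ce^{-7.06k}$ for small $q$. In contrast,
$$\Pr[z\le-s]=e^{-(225/32+o(1))k},\qquad225/32<7.04.$$
So the probability that some unit $v$ has $G^\top v\in\mathcal Y$ tends to zero. ∎

*Proof of part 3.* It remains to verify (5)–(7). Write $b=\|w-e_j\|$.

**Inequality (6).** Fix $\eta\le1/4$ and let $b\le\eta$. Applying (12) to the coordinates other than $j$ gives $m(w)\ge1+qb(1-2b)$. Combine this with (14) and Lemma B.2, using $t=k$ and a union over $j$. Since $d_j=1+o(1)$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain w.h.p.
$$c_j(w)\ge q\Big(b+\langle\Gamma_j,w-e_j\rangle-C(q+\sqrt\eta)^{1/5}b\Big). \tag{24}$$
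Taking $\eta=q^{1/4}$ proves (6).

**Inequality (5).** We have
$$w^\top Mw-M_{jj}\le2\langle M_j,w-e_j\rangle+C_0b^2.$$
For $b\le\eta$, Lemma D.1 and (24) therefore give
$$c_j(w)/q-(w^\top Mw-M_{jj})\ge b\Big(\tfrac38-C(q+\sqrt\eta)^{1/5}-C_0\eta\Big).$$
Fix a small absolute $\eta$. For small $q$ the right side is at least $b/4$, so (5) holds for $b\le\eta$.

For $b>\eta$, let $\beta$ be as in Lemma D.2. On $[0,1]$,
$$\beta-\beta^2/2\ge\nu(\beta)+0.015\beta.$$
For $\beta\le0.72$ this is immediate. On $[0.72,1]$ it follows by concavity from the two endpoints. Each coordinate that contributes to $\beta$ has square at most $1/100$, so (12) gives
$$m(w)-1\ge q\big(\nu(\beta)+0.01\beta-q\big)\ge q\big(1.01\,\nu(\beta)-q\big).$$
By Lemma D.2 and (13),
$$N(w)-1-qw^\top Mw\ge\frac{m(w)-1}{101}-\omega q\ge q\Big(\frac{\rho(w)}{606}-\omega\Big).$$
Admissibility gives $\rho(w)\ge b/8$. Also $c_j(w)=N(w)-1+O(q^2)+o(1)$ and $M_{jj}=o(1)$. Hence
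$$c_j(w)/q-(w^\top Mw-M_{jj})\ge b/4848-\omega.$$
Since $b>\eta$ and $\eta$ is absolute, this is at least $10^{-4}b$ for small $q$.

**Inequality (7).** Because $\alpha>\alpha_*$, Lemma C.3 applies. Put $\epsilon_1=\min\{\epsilon_0,1\}/4$. For $b\le\epsilon_1$, (16) gives
$$N(w)/d_j\ge1-b^2/2+\epsilon_0b/4\ge1.$$
For $b>\epsilon_1$, use (17) with $\epsilon=q\epsilon_1^2$. As $\beta\le\rho(w)\le b$, it gives $N(w)\ge1-2qb^2$. Thus $c_j(w)\ge-4qb^2$ for small $q$ and large $k$.

Assumption 3.1 now holds w.h.p., with $C_0$ absolute and with $\omega\to0$ as $q\to0$. Every smallness requirement on $q$ was absolute. In particular, none depended on $\alpha-\alpha_*$. Theorem 3.2 completes the proof. ∎

*Proof of part 4.* Let $w$ be a unit left singular vector of $G$ for its smallest singular value. That value is $\sqrt n\,(1-r+o(1))$ w.h.p. [Silverstein, 1985]. By rotational invariance, the direction of $G^\top w$ is uniform up to sign. Hence $\|G^\top w\|_1=(\mu+o(1))\sqrt n\,\|G^\top w\|$, and $Z_G(w)=-r+o(1)$.

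By (8), $\alpha<2\alpha_*$ implies $r\ge q/\sqrt\pi$ for large $k$. Lemma D.2 and (11) give
$$N(w)\le p^{-1/2}-q/\sqrt\pi+\omega q\le1-q\big(\pi^{-1/2}-\tfrac12-\omega\big).$$
For small $q$ this is below $1$ by a fixed amount, whereas $\|Dw\|=1+o(1)$. So (3) fails. ∎
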